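# An Exact Convergence Threshold for Simulation-Based Least-Squares Policy Evaluation With Singular Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the regularized least-squares iteration that Deng, Chen, and Belta use to evaluate surveillance policies by simulation. Their convergence, tracking, and central limit results need an invertible system matrix, which a proper policy and independent basis functions do not guarantee. We remove this hypothesis. Consider any consistent linear system whose samples are bounded and either i.i.d. or stationary and geometrically mixing, and any nondecreasing regularization weight $\beta_t=O(\log t)$. The iterates converge with probability 1 if and only if an explicit noise index vanishes or $\beta_t/\log\log t\to\infty$. We also find their limit law in all these cases. The estimate of the average cost per cycle can be asymptotically non-Gaussian when the weight is constant, and it is asymptotically Gaussian when the weight is unbounded. For i.i.d. samples and weights above the threshold, an anchored variant converges and has mean squared residual $O(\beta_t/t)$, with a constant independent of the spectrum. Over general sampled systems, no estimator that always converges has worst-case mean squared residual $o(\log\log t/t)$.**

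***Index Terms*—Approximate dynamic programming (ADP), limit theorems, Markov decision process (MDP), simulation-based method, singular linear system.**

## I. Introduction

Persistent monitoring missions for robot teams can be specified in linear temporal logic and modeled as Markov decision processes (MDPs). Once an accepting end component has been found, the remaining task is to minimize the average cost per cycle (ACPC), where a cycle ends whenever the monitoring task is completed [1]. The state space grows quickly with the number of robots, so exact policy evaluation is expensive.

Deng, Chen, and Belta [2] project the ACPC Bellman equation onto a few basis functions and estimate the resulting system $Cx=d$ by simulation. After each sample, they take one regularized least-squares step with a constant weight $\beta$. Their main results [2, Props. 1–3] state that the iterates converge with probability 1, track the solution of the sampled system within $O(1/t)$, and satisfy a central limit theorem.

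All three proofs require $C$ to be invertible. This fails when the basis functions are dependent. It can also fail with independent basis functions, when the policy has several patrol loops. For singular systems, the closest results are those of Wang and Bertsekas [3], [4]. They show that residuals can converge while iterates diverge, give sufficient conditions for convergence, and design stabilization schemes. To our knowledge, neither an exact convergence criterion nor a limit law has been available for this iteration.

In this paper, we allow any consistent system with bounded, suitably mixing samples, and any nondecreasing weight $\beta_t=O(\log t)$. The contribution has three parts. First, we give necessary and sufficient conditions for convergence. Unless a noise index $\kappa$ vanishes, convergence in probability is equivalent to $\beta_t\to\infty$, and convergence with probability 1 is equivalent to $\beta_t/\log\log t\to\infty$. Thus, replacing $\beta$ by $\beta\sqrt{1+\log t}$ repairs the iteration without estimating a rank or adding a shrinkage term. Second, we extend the tracking bound and identify the limit law for every such weight. The results of [2] are the special case of an invertible matrix and a constant weight. Third, for i.i.d. samples, we prove a finite-sample bound that does not deteriorate near singularity. A lower bound shows that the $\log\log t$ scale is unavoidable for estimators that converge on all consistent sampled systems.

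Like the propositions they extend, our results concern the evaluation of a fixed policy. We make no convergence claim for the outer policy iteration loop.

## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $A'$ for the transpose, and $A^+$ for the pseudoinverse. We set $\ell_t=\log\log t$.

### A. ACPC Policy Evaluation

Fix a stationary policy on $Q=\{1,\ldots,n\}$ with transition matrix $P$ and cost vector $g$. A visit to $Q_\psi\subseteq Q$ completes a cycle. The policy is *proper* if $Q_\psi$ can be reached from every state. With $\tau(i)=\sum_{j\in Q_\psi}P(i,j)$, the normalized Bellman equation of [2] is
$$(I-P)h+\lambda\tau=g,\qquad \mathbf 1'h=0.$$
Let $\Phi$ be an $n\times m$ basis matrix with rows $\phi(i)'$. The parameter $x=(r,\lambda)$ is chosen to minimize
$$\|(I-P)\Phi r+\lambda\tau-g\|^2+(\mathbf 1'\Phi r)^2. \tag{1}$$

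To generate one sample, draw $i$ and $\hat i$ independently and uniformly from $Q$, and then draw $j$ and $\hat j$ independently from $P(i,\cdot)$. Define the column vectors
$$u(i,j)=(\phi(i)-\phi(j),\,1_{\{j\in Q_\psi\}}),\qquad v(i)=\sqrt n\,(\phi(i),0).$$
The $k$th sample is an independent copy of
$$C^{(k)}=u(i,j)u(i,\hat j)'+v(i)v(\hat i)',\qquad d^{(k)}=u(i,j)g(i). \tag{2}$$
The means $C$ and $d$ give the normal equations $Cx=d$ of (1), which always have a solution.

### B. Sampled Systems and the Iteration

Given a weighting matrix $\Sigma\succ0$, put $(A^{(k)},b^{(k)})=\Sigma^{-1/2}(C^{(k)},d^{(k)})$. We analyze general samples in $\mathbb R^{p\times p}\times\mathbb R^p$, with no symmetry requirement. Let $(A_t,b_t)$ be the average of the first $t$ samples.

*Assumption 1:* The samples are uniformly bounded. There is a deterministic pair $(A,b)$ with $S=\{x:Ax=b\}\neq\emptyset$ such that, on a suitable probability space,
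$$t(A_t-A,\;b_t-b)=W(t)+O(t^{1/2-\varepsilon})\quad\text{with probability 1}. \tag{3}$$
Here $W$ is a centered, possibly degenerate, Brownian motion and $0<\varepsilon\le1/4$.

By the invariance principle of Kuelbs and Philipp [5], (3) holds for every bounded stationary sequence with mean $(A,b)$ and geometrically decaying strong mixing coefficients. For i.i.d. samples such as (2), $W(1)$ has the covariance of one sample.

*Assumption 2:* The initial point $x_0$ and the weights $0<\beta_1\le\beta_2\le\cdots$ are deterministic, and $\beta_t=O(\log t)$.

For $\alpha\in\{0,1\}$, consider
$$\tilde x_t=x_{t-1}+\frac{\alpha}{t}(x_0-x_{t-1}),\qquad
x_t=\arg\min_x\left\{\|A_tx-b_t\|^2+\beta_t\|x-\tilde x_t\|^2\right\}. \tag{4}$$
We call the iteration *plain* if $\alpha=0$ and *anchored* if $\alpha=1$. The plain iteration with constant weight is exactly [2, eq. (21)]. Every version requires one $p\times p$ linear solve per sample.

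*Problem 1:* Under Assumptions 1 and 2, and with no condition on the rank of $A$, determine when the plain iteration converges and find its asymptotic distribution.

## III. Least-Squares Iteration Without Invertibility

### A. Motion in the Null Space

Let $\Pi$ and $\Pi_*$ be the orthogonal projectors onto $\ker A$ and $\ker A'$. In logarithmic time, the simulation error is described by
$$(\mathcal A_s,\mathcal B_s)=e^{-s/2}W(e^s),\qquad s\in\mathbb R.$$
This is a stationary, mixing Ornstein–Uhlenbeck process with correlation function $e^{-|s|/2}$. Choose
$$x^\circ\in\arg\min_{x\in S}\mathbb E\|\Pi_*(\mathcal A_0x-\mathcal B_0)\|^2,$$
and define
$$X_s=\Pi_*\mathcal A_s\Pi,\qquad Z_s=\Pi_*(\mathcal A_sx^\circ-\mathcal B_s),\qquad \kappa=\mathbb E\|X_0'Z_0\|^2. \tag{5}$$
The optimality of $x^\circ$ gives $\mathbb E[X_0'Z_0]=0$. We split the null space into
$$\mathcal K_0=\{v\in\ker A:X_0v=0\text{ with probability 1}\},\qquad \mathcal K_1=\ker A\cap\mathcal K_0^\perp .$$
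The possible choices of $x^\circ$ differ by elements of $\mathcal K_0$, so $Z$ and the *noise index* $\kappa$ do not depend on the choice. If $A$ is invertible, then $\kappa=0$.

Within $\ker A$, a step is essentially a product of two simulation errors and has size about $1/(t\beta_t)$. The following lemma describes how these steps accumulate. It is proved in Appendix A.

*Lemma 1:* Let Assumptions 1 and 2 hold and $\alpha=0$. Let $y(s)$ be the piecewise linear function with $y(\log t)=\Pi(x_t-x^\circ)$, and put $\gamma(s)=1/\beta_{\lceil e^s\rceil}$. With probability 1, for almost every $s\ge0$,
$$\dot y(s)=-\gamma(s)X_s'\big(X_sy(s)+Z_s\big)+O(e^{-\varepsilon s/2}). \tag{6}$$

The range of $X_s'$ lies in $\mathcal K_1$, so the $\mathcal K_0$-component of $y(s)$ converges. We denote by $x_\infty\in S$ the sum of $x^\circ$ and this limit.

### B. Convergence Analysis

Our main result is the following criterion, proved in Appendix B.

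*Proposition 1:* Let Assumptions 1 and 2 hold and $\alpha=0$.

1) If $\kappa=0$ or $\beta_t/\ell_t\to\infty$, then $x_t\to x_\infty$ with probability 1. Otherwise, with probability 1, the sequence $x_t$ has no limit.
2) If $\kappa=0$ or $\beta_t\to\infty$, then $x_t\to x_\infty$ in probability. Otherwise, $x_t$ does not converge in probability.

Even when the iterates have no limit, they track the sampled equations and approach $S$. The next result is proved together with Lemma 1 in Appendix A.

*Proposition 2:* Let Assumptions 1 and 2 hold, $\alpha\in\{0,1\}$, and $M_t=1+\max_{k\le t}\|x_k\|$. With probability 1, $M_t=O(\sqrt{\ell_t\log t})$ and
$$\|A^+(A_tx_t-b_t)\|=O\!\left(M_t\frac{\beta_t+\ell_t}{t}\right),\qquad \operatorname{dist}(x_t,S)=O\!\left(M_t\sqrt{\frac{\ell_t}{t}}\right). \tag{7}$$
If $A$ is invertible, the first bound improves to $O(\beta_t/t)$.

To state the limit law, let $\gamma_\infty=\lim_t1/\beta_t$. If $\gamma_\infty=0$, set $Y_s=0$. Otherwise, let $\mathcal T_\infty(s,u)$ be the transition matrix of $\dot v=-\gamma_\infty X_s'X_sv$ on $\mathcal K_1$, and set
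$$Y_s=-\gamma_\infty\int_{-\infty}^s\mathcal T_\infty(s,u)X_u'Z_u\,du. \tag{8}$$

*Proposition 3:* Let Assumptions 1 and 2 hold and $\alpha=0$. The integral (8) converges with probability 1. The variable $Y_0$ is nonconstant if $\kappa\gamma_\infty>0$ and zero otherwise. Let $\chi$ be the sum of $Y_0$ and a copy of $x_\infty$ independent of $W$. Then, in distribution,
$$\Big(x_t,\ \sqrt t\,(I-\Pi)(x_t-x^\circ)\Big)\longrightarrow\Big(\chi,\ -A^+(\mathcal A_0\chi-\mathcal B_0)\Big). \tag{9}$$

The proof is in Appendix B. By (9), persistent motion in the null space also affects the coordinates that the equations determine uniquely.

### C. Finite-Sample Analysis

The constants in (7) depend on the smallest nonzero singular value of $A$. We now give a bound that does not, and show that anchoring improves it. The proof is in Appendix C.

*Proposition 4:* Let Assumptions 1 and 2 hold, let $x^*$ be the point of $S$ nearest to $x_0$, and put $R=\|x_0-x^*\|$.

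1) If $\alpha=1$ and $\beta_t/\ell_t\to\infty$, then $x_t\to x^*$ with probability 1. Moreover, $\sqrt t(I-\Pi)(x_t-x^*)$ converges in distribution to the Gaussian vector $-A^+(\mathcal A_0x^*-\mathcal B_0)$.
2) Suppose that the samples are i.i.d. Define
$$\sigma^4=\mathbb E\|A^{(1)}-A\|_F^4,\qquad \sigma_*^4=\mathbb E\|A^{(1)}x^*-b^{(1)}\|^4.$$
Let $\Lambda_t=\sum_{k\le t}1/(k\beta_k)$ if $\alpha=0$, and $\Lambda_t=1/\beta_1$ if $\alpha=1$. For every $t\ge1$,
$$\mathbb E\|Ax_t-b\|^2\le\frac{64}{t}\Big[(\beta_t+\sigma^2)(R^2+2\sigma_*^2\Lambda_t)+\sigma_*^2\Big]. \tag{10}$$

For the plain iteration, (10) is $O(\log t/t)$ both for a constant weight and for $\beta_t=\beta\sqrt{1+\log t}$. The anchored iteration combines convergence on every system with a bound that exceeds $\ell_t/t$ by an arbitrarily slowly growing factor. No estimator can improve on this by more than that factor, as we prove in Appendix D.

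*Proposition 5:* Consider scalar systems in which all $A^{(k)}$ and $b^{(k)}$ are independent $\pm1$-valued variables, with means $a$ and $b$, respectively. Let $\hat x_t$ be any measurable function of the first $t$ samples. If $\hat x_t$ has a finite limit with probability 1 when $a=b=0$, then
$$\limsup_{t\to\infty}\frac{t}{\ell_t}\ \sup_{|a|=|b|\le1}\mathbb E_{a,b}(a\hat x_t-b)^2\ge\frac1{16}.$$

On this class, with $x_0=0$, the quantities $R$, $\sigma$, and $\sigma_*$ are uniformly bounded, so (10) applies uniformly. The lower bound concerns general sampled systems. We do not claim it for the subclass (2).

### D. Application to the ACPC Problem

The next lemma identifies the null space for the monitoring problem. It is proved in Appendix E.

*Lemma 2:* For a proper policy and the samples (2),
$$\ker A=\{(r,0):P\Phi r=\Phi r,\ \mathbf 1'\Phi r=0\},\qquad \mathcal K_0=\ker\Phi\times\{0\}.$$
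Moreover, $x_\infty$ is deterministic.

All minimizers of (1) therefore share the same last coordinate $\lambda^*$. Since this coordinate is orthogonal to $\ker A$, Propositions 1–3 give the following.

*Corollary 1:* Take any proper policy, any basis matrix $\Phi$, any $\Sigma\succ0$, and $\beta_t=\beta\sqrt{1+\log t}$ with $\beta>0$. With probability 1, the plain iterates $x_t=(r_t,\lambda_t)$ converge to a deterministic minimizer of (1), and the first quantity in (7) is $O(\sqrt{\log t}/t)$. Furthermore, $\sqrt t(\lambda_t-\lambda^*)$ has a centered, possibly degenerate, Gaussian limit.

*Remark 1:* If $P$ has one recurrent class, then $Ph=h$ and $\mathbf 1'h=0$ force $h=0$. Hence $\mathcal K_1=\{0\}$ and $\kappa=0$, and a constant weight suffices for every $\Phi$. For the samples (2), divergence requires several recurrent classes. Properness does not exclude this case.

### E. Related Work

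The two-time-scale analysis of least-squares policy evaluation in the invertible case goes back to [6], [7]. For singular systems, Wang and Bertsekas [3] prove residual convergence for special classes of methods, including quadratically regularized proximal iterations. They also give sufficient conditions for convergence of the iterates and extract convergent sequences from divergent ones. The possibility of divergence is their finding, and the benign case in Remark 1 is close to their null-space-consistent setting. Propositions 1 and 3 add the exact criterion, the threshold, and the limit law. The general stabilization schemes in [4] use a correction that dominates the simulation error. Our plain iteration has no such correction, and the anchoring weight $1/t$, taken from Halpern's method [8], is much smaller than that error.

Temporal-difference learning with dependent features is studied in [9], [10]. Recent finite-sample bounds that tolerate poor conditioning or singularity include [11], [12]. These methods use a fresh sample at each step, whereas (4) reuses cumulative averages, which is the source of (6). Pires and Szepesvári [13] already obtain spectrum-free residual bounds of order $t^{-1/2}$ for batch penalized estimators. Propositions 4 and 5 address what is possible when the estimates must also converge with probability 1.

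Random limits and non-Gaussian laws are familiar for batch estimators in unidentified econometric models [14], [15]. Our proofs adapt three classical tools: persistent excitation estimates [16], averaging over time windows [17], and Farrell's change of measure over many scales [18].

## IV. Case Study

We give an example, computed exactly, in which the conclusions of [2, Props. 1 and 3] fail although the policy is proper and the basis functions are independent.

### A. Setup of Case Study

A robot can move between any two of three rooms, and it can remain in place only in room 3. Each step costs 1, and $Q_\psi=\{1,3\}$. The MDP is communicating. We evaluate the proper policy that shuttles between rooms 1 and 2 and stays put in room 3. Take $\Sigma=I$ and the basis functions
$$\phi_1=(1,-1,0)',\qquad \phi_2=(1,1,-2)'.$$
Together with $\mathbf 1$, they are linearly independent, as [2] requires. From (2),
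$$C=\frac13\begin{bmatrix}8&0&-2\\0&0&0\\-2&0&2\end{bmatrix},\qquad d=\frac13\begin{bmatrix}0\\0\\2\end{bmatrix},\qquad S=\{(1/3,\,y,\,4/3):y\in\mathbb R\}.$$
The fitted value $\lambda^*=4/3$ lies between the costs per cycle, 1 and 2, of the two loops.

At $x=(1/3,y,4/3)$, the second coordinate of $C^{(k)}x-d^{(k)}$ is
$$3y\,\phi_2(i)\phi_2(\hat i)+\phi_2(i)\phi_1(\hat i). \tag{11}$$
Under the uniform distribution, $\mathbf 1,\phi_1,\phi_2$ are orthogonal, with second moments $1$, $2/3$, and $2$. Thus $x^\circ=x_\infty=(1/3,0,4/3)$. The processes $X$ and $Z$ reduce to independent scalar processes with variances $36$ and $4/3$, so $\kappa=48$.

The last coordinate of $C^+(C^{(k)}x-d^{(k)})$ is
$$-\tfrac13\phi_2(i)+\tfrac12\phi_1(i)\phi_1(\hat i)+\tfrac32y\,\phi_1(i)\phi_2(\hat i).$$
Its variance is $1/3+3y^2$, and each of its terms is uncorrelated with both terms of (11).

### B. Comparison of Weights

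*1) Constant weight:* By Proposition 1, the iterates fail to converge with probability 1, for every $\beta>0$. By Proposition 3,
$$\sqrt t\,(\lambda_t-4/3)\longrightarrow\sqrt{1/3+3Y_0^2}\;\mathcal N$$
in distribution, where $\mathcal N$ is standard normal and independent of $Y_0$. Given the process $X$, the variable $Y_0$ is centered Gaussian, and it is not identically zero. Hence $Y_0^2$ is nonconstant. By uniqueness of Laplace transforms, the limit is not Gaussian.

This affects the next policy. The improvement step of [2] selects the available room $j$ that minimizes $h(j)+\lambda1_{\{j\notin Q_\psi\}}$. On $S$, these scores are $1/3+y$, $1+y$, and $-2y$. If $y<-1/3$, the step sends the robot to the shuttle loop from every room, at twice the optimal cost. Since $\Pr(Y_0<-1/3)>0$, the probability of this outcome stays bounded away from zero as $t\to\infty$.

*2) Growing weight:* With $\beta_t=\beta\sqrt{1+\log t}$, the iterates converge to $(1/3,0,4/3)$ with probability 1. The limit of $\sqrt t(\lambda_t-4/3)$ is Gaussian with variance $1/3$. For all large $t$, the improvement step selects room 3 from every room, which is optimal.

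## V. Conclusion

Under Assumptions 1 and 2, we determined when simulation-based regularized least squares converges on a consistent system of arbitrary rank, and we found its limit law. A weight that grows faster than $\log\log t$ restores convergence and asymptotic normality of the ACPC estimate for every proper policy and every basis. For i.i.d. samples, anchoring gives a worst-case residual that is optimal among convergent estimators of general sampled systems, up to an arbitrarily slowly growing factor. Extending the analysis to policies that change during sampling remains open.

## Appendix A: Proof of Lemma 1 and Proposition 2

In all proofs, $c$ and $K$ denote positive constants that may change between occurrences. In pathwise estimates, constants may depend on the sample path.

Fix $x^*\in S$, let $R=\|x_0-x^*\|$, and define
$$E_t=A_t-A,\qquad e_t=A_tx^*-b_t,\qquad w_t=A_tx_t-b_t,$$
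$$\zeta_t=w_t-(Ax_t-b)=E_t(x_t-x^*)+e_t.$$
The optimality condition for (4) is
$$\beta_t(x_t-\tilde x_t)=-A_t'w_t. \tag{12}$$
Taking the inner product with $2(x_t-x^*)$ gives
$$\beta_t\big(\|x_t-x^*\|^2-\|\tilde x_t-x^*\|^2\big)\le-2w_t'(w_t-e_t)\le\|e_t\|^2-\|w_t\|^2.$$
By convexity of the squared norm,
$$\|x_t-x^*\|^2+\frac{\|w_t\|^2}{\beta_t}\le\Big(1-\frac\alpha t\Big)\|x_{t-1}-x^*\|^2+\frac{\alpha R^2}{t}+\frac{\|e_t\|^2}{\beta_t}. \tag{13}$$

*Proof of Proposition 2:* By (3) and the law of the iterated logarithm (LIL), $\|E_t\|+\|e_t\|=O(\sqrt{\ell_t/t})$. Induction in (13) gives $\|x_t-x^*\|^2\le R^2+\beta_1^{-1}\sum_{k\le t}\|e_k\|^2$. This proves the bound on $M_t$. We also have $\zeta_t=O(M_t\sqrt{\ell_t/t})$.

Because the samples are bounded, $A_t\tilde x_t-b_t=w_{t-1}+O(M_t/t)$. Multiplying (12) by $A_t/\beta_t$ therefore yields
$$(I+\beta_t^{-1}A_tA_t')w_t=w_{t-1}+O(M_t/t).$$
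Let $J=I-\Pi_*$ and $f_t=Jw_t$. Since $A_t'\Pi_*w_t=E_t'\Pi_*\zeta_t=O(M_t\ell_t/t)$,
$$(I+\beta_t^{-1}JA_tA_t'J)f_t=f_{t-1}+O\!\left(M_t\frac{\beta_t+\ell_t}{t\beta_t}\right). \tag{14}$$
On the range of $A$, the matrix $JA_tA_t'J$ converges to the positive definite operator $AA'$. Put $B_t=KM_t(\beta_t+\ell_t)/t$ with $K$ large. For large $t$ and $t/2<k\le t$, (14) gives
$$(1+c/\beta_k)\|f_k\|\le\|f_{k-1}\|+(c/\beta_k)B_t.$$
Consequently,
$$\|f_t\|\le B_t+(1+c/\beta_t)^{-t/2}\|f_{\lfloor t/2\rfloor}\|=O(B_t),$$
where we used $f_{\lfloor t/2\rfloor}=O(M_t)$ and $\beta_t=O(\log t)$. As $A^+w_t=A^+f_t$, this is the first bound in (7). The second follows from
$$(I-\Pi)(x_t-x^*)=A^+w_t-A^+\zeta_t. \tag{15}$$
If $A$ is invertible, the second bound implies $M_t=O(1)$. The term $\ell_t$ is then absent from (14), because $\Pi_*=0$. ∎

*Proof of Lemma 1:* Take $x^*=x^\circ$, and put $y_t=\Pi(x_t-x^\circ)$, $N_t=\Pi_*E_t\Pi$, and $z_t=\Pi_*e_t$. We have $\Pi A_t'w_t=\Pi E_t'f_t+N_t'\Pi_*\zeta_t$ and
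$$\Pi_*\zeta_t=N_ty_t+z_t+\Pi_*E_t(I-\Pi)(x_t-x^\circ).$$
Thus (12) and the preceding estimates give, for either value of $\alpha$,
$$\Pi(x_t-\tilde x_t)=-\beta_t^{-1}N_t'(N_ty_t+z_t)+O(t^{-4/3}). \tag{16}$$

Now let $\alpha=0$ and $t-1<e^s<t$. The oscillation of $W$ on $[t-1,t]$ is $O(\sqrt{\log t})$, so (3) gives $\sqrt t(N_t,z_t)=(X_s,Z_s)+O(t^{-\varepsilon})$. The quantities $X_s$, $Z_s$, $y_t$, and $t(y_t-y_{t-1})$ are bounded by powers of $\log t$. Finally, $\dot y(s)=(t+O(1))(y_t-y_{t-1})$. Substituting into (16) proves (6). ∎

## Appendix B: Proof of Propositions 1 and 3

Write $G_s=[X_s\ \ Z_s]$ and $\bar\gamma=1/\beta_1$. The matrix $H=\mathbb E[X_0'X_0]$ is positive definite on $\mathcal K_1$. If $\mathcal K_1=\{0\}$, then $\kappa=0$ and $x_t\to x_\infty$ by (6) and (7), and only Step 6 is needed. Otherwise, all transition matrices and eigenvalues below refer to $\mathcal K_1$.

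We use the following observation twice:
$$v\in\mathcal K_1\ \text{ and }\ X_0'(X_0v+Z_0)=0\text{ with probability 1}\quad\Longrightarrow\quad\kappa=0. \tag{17}$$
Indeed, taking expectations gives $Hv=0$, and hence $v=0$.

*Step 1 (Forgetting the initial condition):* Let $\mathcal T(s,u)$ be the transition matrix of $\dot v=-\gamma X'Xv$. Then $\|\mathcal T(s,u)\|\le1$ for $s\ge u$. By the ergodic theorem, there is $L>0$ such that $\int_0^LX'X$ is positive definite with positive probability. For $k\in\mathbb Z$, set
$$I_k=[kL,(k+1)L],\qquad \nu_k=\int_{I_k}\|X\|^2,\qquad \rho_k=\frac{\lambda_{\min}\big(\int_{I_k}X'X\big)}{(1+\bar\gamma\nu_k)^2}.$$
The sequence $\rho_k$ is nonnegative, bounded, stationary, and ergodic, with positive mean.

For a solution $v$, put $D^2=\int_{I_k}\gamma\|Xv\|^2$. Then $\|v\|^2$ decreases by $2D^2$ over $I_k$. The Cauchy–Schwarz inequality gives $\|v(s)-v(kL)\|\le\sqrt{\bar\gamma\nu_k}\,D$ on $I_k$, so
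$$\Big(\int_{I_k}\gamma\|Xv(kL)\|^2\Big)^{1/2}\le(1+\bar\gamma\nu_k)D.$$
It follows that
$$\|\mathcal T((k+1)L,kL)\|\le\exp\big(-\rho_k\inf\nolimits_{I_k}\gamma\big). \tag{18}$$
This holds for every measurable function $\gamma$ with values in $[0,\bar\gamma]$.

Assumption 2 gives $\gamma(s)\ge c/s$ for large $s$, and the ergodic theorem gives $\sum_{k\ge1}\rho_k/k=\infty$. Hence, with probability 1, $\mathcal T(s,u)\to0$ as $s\to\infty$ for every $u$. Define
$$\bar y(s)=-\int_0^s\mathcal T(s,u)\gamma(u)X_u'Z_u\,du,$$
which solves (6) without the error term. That error is integrable. By variation of constants and dominated convergence, $y(s)-\bar y(s)\to x_\infty-x^\circ$. Together with (7), this gives
$$x_t=x_\infty+\bar y(\log t)+o(1)\quad\text{with probability 1}. \tag{19}$$
In particular, $x_t$ converges if and only if $\bar y(s)$ does. If $\kappa=0$, then $\bar y\equiv0$ and $x_t\to x_\infty$.

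*Step 2 (Convergence with probability 1):* By polarization, the entries of $G_s'G_s$ are fixed linear combinations of squares $U_s^2$. Here $U$ ranges over a finite family $\mathcal U$ of centered scalar Gaussian processes with covariance $e^{-|s-u|/2}$.

Let $I\subset[u,\infty)$ be a finite union of bounded intervals, and put $\Theta=\int_I\gamma$. The variable $\int_I\gamma U^2$ has the law of $\sum_i\mu_i\mathcal N_i^2$, with independent standard normal $\mathcal N_i$. The $\mu_i$ are the eigenvalues of the covariance operator of $\sqrt\gamma\,U$ on $I$. They sum to $\Theta$, and they are at most $4\gamma(u)$ because $\int_{\mathbb R}e^{-|s|/2}ds=4$. Since $\log\mathbb Ee^{z(\mathcal N^2-1)}\le2z^2$ for $|z|\le1/4$, Chernoff's bound gives
$$\Pr\Big(\Big|\int_I\gamma U^2-\Theta\Big|>\theta\Theta\Big)\le2\exp\Big(-\frac{\theta^2\Theta}{32\gamma(u)}\Big),\qquad 0<\theta\le1. \tag{20}$$

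Fix a small $\theta$. Divide $[0,\infty)$ into windows $[s_j,s_{j+1}]$ on each of which $\int\gamma=\theta$. Then $s_0=0$ and $s_j\ge j\theta\beta_1$. Call a window *good* if $|\int\gamma U^2-\theta|\le\theta^2$ on it for all $U\in\mathcal U$, and *bad* otherwise. Put
$$a_j=\|\bar y(s_j)\|,\qquad q_j=\int_{s_j}^{s_{j+1}}\gamma\|G\|_F^2.$$
On every window, $\|\bar y(s)\|\le a_j+q_j$. On a good window,
$$\int\gamma X'X=\theta H+O(\theta^2),\qquad\int\gamma X'Z=O(\theta^2),\qquad q_j=O(\theta),$$
with deterministic constants independent of $\theta$ and $j$. There, $\bar y(s)-\bar y(s_j)=O(\theta(1+a_j))$, and integrating the equation gives
$$\bar y(s_{j+1})=(I-\theta H)\bar y(s_j)+O(\theta^2(1+a_j)).$$
Thus there are $c$ and $K$, independent of small $\theta$, such that
$$(a_{j+1}-K\theta)_+\le\begin{cases}(1-c\theta)(a_j-K\theta)_+,&j\text{ good},\\ (a_j-K\theta)_++q_j,&j\text{ bad}.\end{cases} \tag{21}$$

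If $\beta_t/\ell_t\to\infty$, then $\gamma(s_j)\log j\to0$. By (20) and the Borel–Cantelli lemma, only finitely many windows are bad. Hence $\limsup_s\|\bar y(s)\|=O(\theta)$. Letting $\theta\downarrow0$ along a sequence proves $\bar y(s)\to0$ with probability 1.

*Step 3 (Convergence in probability):* Suppose only that $\gamma(s)\to0$. Let $n_{j,i}$ count the good windows among the $k=i-j-1$ windows strictly between $j$ and $i$. By (21),
$$(a_i-K\theta)_+\le\sum_{j<i}q_j1_{\{j\text{ bad}\}}(1-c\theta)^{n_{j,i}}. \tag{22}$$
The $q_j$ are bounded in $L^4$, so (20) shows that $q_j1_{\{j\text{ bad}\}}\to0$ in $L^2$.

If $n_{j,i}<k/2$, then at least $k/(4|\mathcal U|)$ of these windows violate the defining inequality for the same $U$ and with the same sign. Apply (20) to the union of such windows, and sum over $U$ and the at most $2^k$ subsets. This gives
$$\Pr(n_{j,i}<k/2)\le2|\mathcal U|\,2^k\exp\Big(-\frac{\theta^3k}{128|\mathcal U|\gamma(s_j)}\Big)\le2|\mathcal U|\,2^{-k}$$
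for all $j$ beyond some $j_0$. The $L^2$ norm of $(1-c\theta)^{n_{j,i}}$ therefore decays geometrically in $i-j$, uniformly in $j$. For $j<j_0$, this follows from $n_{j,i}\ge n_{j_0,i}$.

Applying Cauchy–Schwarz to each term of (22) gives $\mathbb E(a_i-K\theta)_+\to0$. Since $\mathbb Eq_i=O(\theta)$ and $\theta$ is arbitrary, $\mathbb E\|\bar y(s)\|\to0$.

*Step 4 (Divergence below the threshold):* Suppose that $\kappa>0$ and $\liminf_t\beta_t/\ell_t<\infty$. By monotonicity, there are arbitrarily large integers $T$ with
$$\gamma(s)\ge c/\log T\quad\text{for all }s\le T. \tag{23}$$
Let $\mathcal L$ be the support of $G_0$, which is a linear space. Give it the Euclidean norm $|\cdot|$ in which $G_0$ is standard normal. Fix $\Gamma\in\mathcal L$ with $|\Gamma|\le1/2$, fix $\delta>0$, and write $a=\sqrt{\log T}$. We claim that, with probability 1, every large integer $T$ admits $k\in[T/2,T-1]$ with
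$$\sup_{k\le s\le k+1}|G_s-a\Gamma|\le2\delta a. \tag{24}$$

Choose an integer $\Delta\ge1$ with $2e^{-\Delta/2}\le\delta$. As $k$ ranges over the multiples of $\Delta+1$, the processes
$$\tilde G^k_u=G_{k+u}-e^{-(u+\Delta)/2}G_{k-\Delta},\qquad-\Delta\le u\le1,$$
are i.i.d. Ornstein–Uhlenbeck processes started at zero. The path $f(u)=\Gamma\min\{1,(u+1)_+\}$ has squared Cameron–Martin norm
$$\int|\dot f+f/2|^2\le\tfrac52|\Gamma|^2\le1.$$
By the Cameron–Martin formula [19] and Jensen's inequality, shifting a symmetric event by $af$ multiplies its probability by at least $e^{-a^2/2}$. For large $T$, therefore,
$$\Pr\Big(\sup_{[0,1]}|\tilde G^k-a\Gamma|\le\delta a\Big)\ge T^{-1/2}\Pr\Big(\sup_{[0,1]}|\tilde G^k|\le\delta a\Big)\ge\tfrac12T^{-1/2}.$$
The probability that all the trials with $k\in[T/2,T-1]$ fail is at most $e^{-c\sqrt T}$, which is summable. By the LIL, $|G_s|\le2a$ on $[0,T]$ for all large $T$, so $|G_{k+u}-\tilde G^k_u|\le\delta a$ for $0\le u\le1$. This proves (24).

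Fix a sample path on which the claim holds for all rational $\delta>0$ and all $\Gamma$ in a countable dense subset of the ball. Suppose that $\bar y(s)\to v\in\mathcal K_1$ on this path. By (17), the homogeneous quadratic map $F([X\ Z])=X'(Xv+Z)$ does not vanish identically on $\mathcal L$. Choose $\Gamma$ in the dense subset with $F(\Gamma)\neq0$. For small $\delta$ and large $T$, (24) implies
$$F(\Gamma)'X_s'(X_s\bar y(s)+Z_s)\ge\tfrac12\|F(\Gamma)\|^2\log T,\qquad k\le s\le k+1.$$
For $T$ satisfying (23), integration gives $\|\bar y(k+1)-\bar y(k)\|\ge c\|F(\Gamma)\|/2$. This contradicts convergence and completes part 1 of Proposition 1.

*Step 5 (Bounded weights):* Suppose that $\gamma_\infty>0$. By (18) and the ergodic theorem in reverse time, with probability 1,
$$\|\mathcal T(0,u)\|\le Ke^{cu},\qquad u\le0, \tag{25}$$
uniformly over functions $\gamma$ with values in $[\gamma_\infty,\bar\gamma]$. The LIL at zero gives $\|G_u\|^2=O(\log|u|)$ as $u\to-\infty$. Thus (8) converges and defines a stationary solution of $\dot Y=-\gamma_\infty X'(XY+Z)$.

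Let $\mathcal T^{(s)}$ be the transition matrix for the function $\gamma(s+\cdot)$. By stationarity, $\bar y(s)-Y_s$ has the law of
$$-\int_{-s}^0\mathcal T^{(s)}(0,u)\gamma(s+u)X_u'Z_u\,du-Y_0.$$
For fixed $u$, $\mathcal T^{(s)}(0,u)\to\mathcal T_\infty(0,u)$ as $s\to\infty$. By (25) and dominated convergence, the displayed expression tends to zero. Hence $\bar y(s)-Y_s\to0$ in probability.

If $\kappa=0$, then $Y\equiv0$. If $Y_0$ is constant, then stationarity, the differential equation, and (17) give $\kappa=0$.

Finally, suppose that $x_t$ converges in probability. Then (19) gives $Y_{2\log t}-Y_{\log t}\to0$ in probability. By mixing, this difference converges in law to the difference of two independent copies of $Y_0$. Thus $Y_0$ is constant and $\kappa=0$. With Steps 1 and 3, this proves part 2 of Proposition 1.

*Step 6 (Limit law):* Put $s=\log t$. In every case, we have shown that $x_t-x_\infty-Y_s\to0$ in probability. By (3), (7), and (15), with probability 1,
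$$\sqrt t(I-\Pi)(x_t-x^\circ)=-A^+(\mathcal A_sx_t-\mathcal B_s)+o(1).$$
For bounded measurable functions $F_1$ and $F_2$, conditioning on $W$ and using mixing gives
$$\mathbb E[F_1(x_\infty)F_2(Y_s,\mathcal A_s,\mathcal B_s)]\to\mathbb EF_1(x_\infty)\,\mathbb EF_2(Y_0,\mathcal A_0,\mathcal B_0).$$
Slutsky's theorem and the continuous mapping theorem now yield (9). ∎

## Appendix C: Proof of Proposition 4

*Part 1:* We have $t\|e_t\|^2/\beta_t\to0$. Multiplying (13) by $t$ and summing shows that $x_t$ is bounded. Then (16) gives
$$t\,\Pi(x_t-x_0)=(t-1)\,\Pi(x_{t-1}-x_0)+o(1),$$
so $\Pi(x_t-x_0)\to0$. Together with (7), this proves $x_t\to x^*$. The Gaussian limit follows from (3), (7), and (15).

*Part 2:* Put $R_t^2=R^2+2\sigma_*^2\Lambda_t$ and $V=\sigma^2R_t^2+\sigma_*^2$. For an average $\bar\xi$ of $k$ i.i.d. centered vectors, expansion gives $\mathbb E\|\bar\xi\|^4\le3\mathbb E\|\xi\|^4/k^2$. Hence $\|e_k\|^2$ and $\|E_k\|^2$ have $L^2$ norms at most $2\sigma_*^2/k$ and $2\sigma^2/k$.

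Apply Minkowski's inequality to (13) and use induction, followed by Cauchy–Schwarz for $\zeta_k$. For $k\le t$, this gives
$$\big(\mathbb E\|x_k-x^*\|^4\big)^{1/2}\le R_t^2,\qquad\mathbb E\|\zeta_k\|^2\le4V/k. \tag{26}$$
Now sum the expectation of (13) over $t/2<k\le t$. Since $\sum1/k\le1$ on this range, we obtain $\sum\mathbb E\|w_k\|^2/\beta_k\le2R_t^2$. Therefore some $k_0\in(t/2,t]$ satisfies
$$\mathbb E\|w_{k_0}\|^2\le4\beta_tR_t^2/t. \tag{27}$$

We carry this bound forward to time $t$. Comparing the objective in (4) at $x_k$ and $x_{k-1}$ gives
$$\|w_k\|^2\le\|A_kx_{k-1}-b_k\|^2+\beta_k\|x_{k-1}-x_0\|^2/k^2.$$
For $k\ge2$,
$$A_kx_{k-1}-b_k=w_{k-1}-\frac{\zeta_{k-1}}k+\frac{\xi_k}k,\qquad\xi_k=(A^{(k)}-A)(x_{k-1}-x^*)+A^{(k)}x^*-b^{(k)}.$$
The vector $\xi_k$ has mean zero given the first $k-1$ samples, and $\mathbb E\|\xi_k\|^2\le2V$. Using (26) and
$$\|w-\zeta/k\|^2\le(1+1/k)\|w\|^2+(1+k)\|\zeta\|^2/k^2,$$
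we obtain
$$\mathbb E\|w_k\|^2\le\Big(1+\frac1k\Big)\mathbb E\|w_{k-1}\|^2+\frac{14V+4\beta_tR_t^2}{k^2}.$$
Over $k_0<k\le t$, we have $\prod(1+1/k)\le2$ and $\sum k^{-2}\le1/t$. With (27), this gives $\mathbb E\|w_t\|^2\le(16\beta_tR_t^2+28V)/t$. Finally, $Ax_t-b=w_t-\zeta_t$, so
$$\mathbb E\|Ax_t-b\|^2\le(32\beta_tR_t^2+64V)/t,$$
which implies (10). ∎

## Appendix D: Proof of Proposition 5

Let $\mathbb P_0$ be the law for $a=b=0$, and fix $\delta>0$. Since $\hat x_t$ converges under $\mathbb P_0$, there is $T$ such that the stopping time
$$\nu=\inf\{t>T:|\hat x_t-\hat x_T|\ge1/2\}$$
satisfies $\mathbb P_0(\nu<\infty)\le\delta$. Choose $\varsigma\in\{-1,1\}$ with $\mathbb P_0(\varsigma\hat x_T\le0)\ge1/2$.

For large $j$, put $t_j=j!$ and $a_j=\sqrt{\ell_{t_j}/(2t_j)}$. Let $\mathbb P_j$ be the law for $(a,b)=(a_j,\varsigma a_j)$. For the first $t$ samples, its likelihood ratio with respect to $\mathbb P_0$ has second moment
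$$(1+a_j^2)^{2t}\le e^{2a_j^2t}.$$
As $a_j^2t_{j-1}\to0$, the two laws of the first $t_{j-1}$ samples approach each other in total variation. Hence
$$\mathbb P_j(\varsigma\hat x_T\le0,\ \nu>t_{j-1})\ge1/2-\delta-o(1).$$

Let $F_j=\{t_{j-1}<\nu\le t_j\}$. By Cauchy–Schwarz,
$$\mathbb P_j(F_j)^2\le(\log t_j)\,\mathbb P_0(F_j)\le(j\log j)\,\mathbb P_0(F_j).$$
The events $F_j$ are disjoint and $\sum_j1/(j\log j)=\infty$. Thus $\mathbb P_j(F_j)\to0$ along a subsequence.

Along this subsequence, the event $\{\varsigma\hat x_T\le0,\ \nu>t_j\}$ has $\mathbb P_j$-probability at least $1/2-\delta-o(1)$. On it, $\varsigma\hat x_{t_j}\le1/2$, so the squared residual is at least $a_j^2/4=\ell_{t_j}/(8t_j)$. The limit superior in the statement is therefore at least $(1/2-\delta)/8$. Let $\delta\downarrow0$. ∎

## Appendix E: Proof of Lemma 2

By (1), $(r,\lambda)\in\ker A=\ker C$ if and only if $(I-P)\Phi r+\lambda\tau=0$ and $\mathbf 1'\Phi r=0$. Let $\pi$ be a stationary distribution of $P$. Properness gives $\pi'\tau=\pi(Q_\psi)>0$. Multiplying the first equation by $\pi'$ shows that $\lambda=0$, which proves the formula for $\ker A$.

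Let $z=(r,0)\in\mathcal K_0$. The vector $\Pi_*A^{(1)}z$ is centered and has the covariance of $X_0z$, so it vanishes with probability 1. Since $\Sigma^{1/2}z\in\ker A'$, we get $z'C^{(1)}z=0$ with probability 1. For each state $q$, the event $\{i=\hat i=q,\ j=\hat j\}$ has positive probability. On this event,
$$z'C^{(1)}z=(u(q,j)'z)^2+n(\phi(q)'r)^2.$$
Hence $\Phi r=0$. Conversely, every $C^{(k)}$ annihilates $\ker\Phi\times\{0\}$. This identifies $\mathcal K_0$.

It also shows that the range of $A_t'$ is orthogonal to $\mathcal K_0$. By (12), the $\mathcal K_0$-component of the plain iterate always equals that of $x_0$. Therefore $x_\infty$ is deterministic. ∎
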